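# Robustness Has an Exact Price in Efficiency, and Shrunken Ridge Boosting Pays No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge boosting trains one predictor on source data. Its plug-in estimates reach the nonparametric efficiency bound for every covariate shift whose density ratio lies in a given RKHS. That bound, however, ignores the assumption on the density ratio. We ask whether one predictor can reach, for every target, the bound of the model that was actually assumed. We prove an information inequality for all learners that do not see the target, and deduce that the answer is generally no: with $d$ features, the regression function would have to take at most $d$ values. We then compute in closed form the smallest worst-case variance inflation that any learner can guarantee, for every range of density ratios and every ratio of sample sizes. With finitely many features, this optimum is attained by multiplying the initial predictor by an explicit constant before boosting. For density ratios in $[1/2,2]$ and a source sample ten times the size of the target sample, the worst-case inflation falls from $21$ to $1.45$.

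## 1 Introduction

A predictor that is trained once and then averaged over many target populations is convenient, but one expects to pay for this in precision. Bruns-Smith, Xie and Feller (2025) show that there is a sense in which nothing is paid. They correct an initial predictor with one step of ridge regression in a Reproducing Kernel Hilbert Space (RKHS) $\mathcal H$. If the target's density ratio belongs to $\mathcal H$ and the initial predictor is good enough, the plug-in estimate reaches the usual semiparametric efficiency bound.

That bound is computed in the model that allows *every* density ratio. Unless $\mathcal H$ is dense in $L^2$, knowing that the ratio lies in $\mathcal H$ is informative, and the bound drops. This happens for fixed feature maps such as last-layer embeddings, and for additive kernels. So the assumption that makes the predictor robust also raises the standard for efficiency. Can one predictor meet the higher standard for all targets? If not, how close can it come?

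We answer both questions. First, every learner that sees only source data performs no better than one fixed multiaccurate function, and this function is the same for all targets (Theorem 1). Different targets prefer different functions, so simultaneous efficiency fails outside a case that we identify exactly (Theorem 2).

Our main result gives the exact minimax loss (Theorem 3). It depends only on the range $[a,b]$ of the density ratios and the ratio $\rho$ of source to target sample sizes. The optimal procedure is simple: multiply the initial predictor by a number $t^*(a,b,\rho)\in(0,1)$, and then boost as before.

The change matters most when one large source serves many small targets. Ridge boosting can exceed the efficient variance by a factor of $1+\rho/a$, which grows without bound in $\rho$. After shrinkage, the worst-case factor converges to $(a+b)^2/(4ab)$.

**Paper organization.** Section 2 sets up the model and its efficiency bound. Section 3 gives the lower bound, the estimator and the minimax theorem. Section 4 evaluates the formulas in examples, and Section 5 discusses limitations. Proofs are in the Appendix.

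### 1.1 Related literature

**One predictor for many targets:** Kim et al. (2022) use multiaccuracy (Kim, Ghorbani and Zou, 2019) to control bias under unseen shifts. Bickel and Ritov (2003), Cho et al. (2024) and Bruns-Smith et al. (2025) study single fits that are efficient for many functionals. Their benchmark is the nonparametric bound.

**Efficiency under a restricted density ratio:** For a single target, it is well known that restricting the density ratio or propensity score can lower the bound (Hahn, 1998; Qin, 1998; Chen, Hong and Tarozzi, 2008). Ma, Zhuang and Liu (2026) give a recent version for entropic transport costs. Our Proposition 1 restates this fact in terms of multiaccuracy, and we do not claim it as new. The efficient estimators in this literature are fitted using the target sample. To our knowledge, the bound for procedures that cannot do so has not been studied.

**Classical analogues:** Theorem 2 resembles the algebraic conditions for uniformly best unbiased estimation in Bahadur (1957). Two limits of Theorem 3 are familiar. Without shift, $t^*$ becomes the optimal weight on predictions in PPI++ (Angelopoulos, Duchi and Zrnic, 2023). With unlimited source data, the price becomes the Kantorovich constant for the inefficiency of least squares (Bloomfield and Watson, 1975). The proof of Theorem 1 adapts the van Trees argument (Gill and Levit, 1995).

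## 2 Problem setup: Which efficiency bound?

### 2.1 Notation

We observe $n$ independent draws of $(X,Y)$ from a source $P$. Independently, we observe $m$ draws $\tilde X_j$ of the covariates from a target $Q$, with $n/m\to\rho\in(0,\infty)$. Unmarked expectations are under $P$, and $\gamma_0(x)=E[Y\mid X=x]$.

**Assumption 1.** $Y$ is bounded and $L^2(P)$ is separable. The space $\mathcal H$ is a linear space of bounded functions of $x$ that contains the constants.

Any RKHS with a bounded kernel and an intercept qualifies. We write $\bar{\mathcal H}$ for the closure of $\mathcal H$ in $L^2(P_X)$, and $\Pi$ for the orthogonal projection onto $\bar{\mathcal H}$.

### 2.2 Targets, learners and risk

We identify a target with its density ratio $\alpha=dQ/dP_X$, and assume that $\alpha\in\mathcal H$. For $0<a<1<b$, let
$$\mathcal A=\{\alpha\in\mathcal H: E\alpha=1,\ a\le\alpha\le b\}.$$
This set spans $\mathcal H$. The estimand is the missing mean $\theta_\alpha=E_Q[\gamma_0]=E[\alpha Y]$.

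**Definition 1 (Target-blind learner).** A target-blind learner is any sequence of measurable, possibly randomized rules that map the source sample to a function $\hat f$. Each target reports $\hat\theta=m^{-1}\sum_j\hat f(\tilde X_j)$.

As usual, we exclude superefficiency by taking the worst case over shrinking neighborhoods.

**Definition 2 (Local risk).** The local risk of an estimator at $\alpha$ is
$$\mathcal R(\alpha)=\sup_{\Lambda<\infty}\ \limsup_{n\to\infty}\ \sup_{P',\alpha'}\ n\,E_{P',\alpha'}\big(\hat\theta-E_{P'}[\alpha'Y]\big)^2 .$$
The inner supremum is over sources $P'$ and ratios $\alpha'\in\mathcal H$ such that $E_{P'}\alpha'=1$ and both $\|dP'/dP-1\|_\infty$ and $\|\alpha'-\alpha\|_\infty$ are at most $\Lambda/\sqrt n$.

### 2.3 Robustness: Many predictors are unbiased for every target

The exactly multiaccurate predictors form the affine space
$$\mathcal M=\{f\in L^2(P_X): E[h(X)(Y-f(X))]=0\ \text{ for all }h\in\mathcal H\}=\gamma_0+\bar{\mathcal H}^\perp .$$
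Each $f\in\mathcal M$ satisfies $E_Qf=\theta_\alpha$ for every target. Robustness therefore leaves a choice of predictor whenever $\mathcal H$ is not dense.

### 2.4 Efficiency: Each target has its own best predictor

Define
$$V(\alpha,f)=E[\alpha^2(Y-f)^2]+\rho\operatorname{Var}_Q(f),\qquad V^*(\alpha)=\min_{f\in\mathcal M}V(\alpha,f).$$
The nonparametric bound, which ridge boosting reaches, is $V(\alpha,\gamma_0)$.

**Proposition 1.** *The efficiency bound for $\theta_\alpha$ in the model $\alpha\in\mathcal H$ is $V^*(\alpha)$. In particular, every estimator based on both samples has $\mathcal R(\alpha)\ge V^*(\alpha)$. A predictor $f\in\mathcal M$ achieves the minimum if and only if*
$$\alpha^2(f-\gamma_0)+\rho\alpha f\in\bar{\mathcal H}.\tag{1}$$

## 3 Shrunken ridge boosting is minimax among target-blind learners

### 3.1 A target-blind learner must commit to one predictor

**Theorem 1.** *Suppose that a target-blind learner has finite local risk on a set $\mathcal A_0\subseteq\mathcal A$ that spans $\mathcal H$. Then there is a single $f\in\mathcal M$ such that*
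$$\mathcal R(\alpha)\ge V(\alpha,f)\qquad\text{for all }\alpha\in\mathcal A_0 .$$

The learner need not converge, be asymptotically linear, or use boosting. It may even be designed for the particular $P$. The difference from Proposition 1 is the order of the quantifiers: here $f$ is chosen before $\alpha$.

### 3.2 One predictor is rarely efficient for all targets

**Theorem 2.** *Suppose that some $h_0\in\mathcal H$ differs from its mean almost surely. If a target-blind learner has $\mathcal R(\alpha)=V^*(\alpha)$ for all $\alpha\in\mathcal A$, then*
$$\gamma_0\,\bar{\mathcal H}\subseteq\bar{\mathcal H}.\tag{2}$$
*Conversely, (2) implies $V(\alpha,\gamma_0)=V^*(\alpha)$ for all $\alpha\in\mathcal A$. Moreover:*

1. *Condition (2) holds for every bounded $\gamma_0$ if and only if $\mathcal H$ is dense in $L^2(P_X)$.*
2. *If $\dim\mathcal H=d<\infty$, then (2) forces $\gamma_0(X)$ to take at most $d$ values.*

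Correct specification of the outcome model does not help. With finitely many features, a regression function that is linear in them violates (2) as soon as it has a continuous distribution.

**Remark 1.** The proof uses only targets $1+\epsilon h$ with $\epsilon$ arbitrarily small. The obstruction is therefore present in any RKHS ball that has the unshifted ratio $1$ in its interior.

### 3.3 Shrunken ridge boosting

**Setup.** In this subsection, $\mathcal H$ is spanned by features $\phi(x)\in\mathbb R^d$, and $\Sigma=E[\phi\phi^\top]$ is nonsingular. An initial predictor $\hat f_{\rm init}$ is trained on a pilot sample of size $o(n)$, which is then set aside. For a fixed $\lambda>0$, ridge boosting returns $\hat f=\hat f_{\rm init}+\phi^\top\hat\beta$, where
$$\hat\beta=\arg\min_\beta\ \sum_i\big(Y_i-\hat f_{\rm init}(X_i)-\phi(X_i)^\top\beta\big)^2+\lambda\|\beta\|^2 .$$

**Proposition 2.** *Suppose that $\hat f_{\rm init}$ is uniformly bounded and converges in probability in $L^2(P_X)$ to a fixed function $f_{\rm init}$. Then, for every $\alpha\in\mathcal A$,*
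$$\mathcal R(\alpha)=V\big(\alpha,\ f_{\rm init}+\Pi(\gamma_0-f_{\rm init})\big).$$

Taking $\hat f_{\rm init}=f$ shows that the bound in Theorem 1 is attained for every bounded $f\in\mathcal M$.

**Estimator.** Let $\hat\gamma_{\rm init}$ be a bounded, consistent regression estimate. No rate is required. *Shrunken ridge boosting* uses $\hat f_{\rm init}=t\,\hat\gamma_{\rm init}$ for some $t\in[0,1]$. Its local risk is $V(\alpha,f_t)$, where
$$f_t=t\gamma_0+(1-t)\Pi\gamma_0 .$$
The choice $t=1$ is ordinary ridge boosting, and $t=0$ is plain ridge regression.

**Remark 2.** A procedure that sees the target can reach $V^*(\alpha)$. By (1), the best predictor is $(\alpha^2\gamma_0+\phi^\top v)/(\alpha^2+\rho\alpha)$, where
$$\alpha=\phi^\top\Sigma^{-1}E_Q\phi,\qquad E\Big[\frac{\phi\phi^\top}{\alpha^2+\rho\alpha}\Big]v=E\Big[\frac{\rho\,\phi Y}{\alpha+\rho}\Big].$$
These quantities can be estimated consistently from a pilot that includes $o(n)$ target observations. The proof of Proposition 2 covers such pilots.

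### 3.4 Main result: The exact price of not seeing the target

Let $z_1=a/\rho$ and $z_2=b/\rho$. These are the smallest and largest odds that an observation in the pooled data comes from the target. Put
$$u_i=\sqrt{1+z_i},\quad \delta=u_2-u_1,\quad S=z_1+z_2,\quad D=1+S-u_1u_2,\quad W=\sqrt{S(1+S)} .$$
We define $t^*$ and $K^*$ in two regimes. If $SD\le z_1W$ (regime I), then
$$1-t^*=\frac{z_1z_2}{u_1u_2(z_1z_2+S\delta^2)},\qquad K^*=1+\frac{\delta^2}{z_1z_2+S\delta^2}.$$
If $SD>z_1W$ (regime II), then
$$1-t^*=\frac{2W}{W^2+2W-z_1},\qquad K^*=1+\frac{\big(t^*-(1-t^*)z_1\big)^2}{z_1}.$$

**Theorem 3.** *Fix $0<a<1<b$ and $\rho\in(0,\infty)$.*

1. *For every $\mathcal H$ and $P$ satisfying Assumption 1,*
$$V(\alpha,f_{t^*})\le K^*\,V^*(\alpha)\qquad\text{for all }\alpha\in\mathcal A .$$
*In the setting of Section 3.3, shrunken ridge boosting with $t=t^*$ therefore has $\mathcal R(\alpha)\le K^*V^*(\alpha)$ for all targets.*
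2. *For every $K'<K^*$, there are $\mathcal H$ and $P$ on a finite covariate space such that every target-blind learner has $\mathcal R(\alpha)>K'V^*(\alpha)$ for some $\alpha\in\mathcal A$.*
3. *For ordinary ridge boosting, the largest possible value of $V(\alpha,\gamma_0)/V^*(\alpha)$ is $1+\rho/a$.*

The optimal shrinkage does not depend on the features, their number, or the source distribution. Part 2 shows that tailoring the learner to all of these cannot improve the worst case.

We always have $1<K^*<1+\rho/a$. The formulas also give the following limits.

| Limit | $t^*$ | $K^*$ |
|---|---|---|
| No shift, $a,b\to1$ | $1/(1+\rho)$ | $1$ |
| Abundant source data, $\rho\to\infty$ | $0$ | $(a+b)^2/(4ab)$ |
| No upper bound on the ratio, $b\to\infty$ | $1$ | $1+\rho/a$ |
| No lower bound on the ratio, $a\to0$ | $W/(W+2)$ | $\infty$ |

Thus ordinary ridge boosting becomes minimax as the upper bound on the density ratio is removed. Without a positive lower bound, no learner guarantees a finite price.

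## 4 Examples

The numbers in this section are evaluations of exact formulas, not simulations.

### 4.1 Two targets that disagree

Let $X=(X_1,X_2)$ be uniform on $\{\pm1\}^2$, and let $\phi=(1,X_1,X_2)$. Let $Y$ equal $X_2$ plus independent, centered, bounded noise of variance $\sigma^2$. Consider the two targets $\alpha_\pm=1\pm\eta X_1$. Both the outcome model and the density ratios are linear.

Here $\mathcal M=\{X_2+cX_1X_2:c\in\mathbb R\}$, and
$$V(\alpha_\pm,f)=(1+\eta^2)(\sigma^2+c^2)+\rho(1+c^2\pm2\eta c).$$
The interaction $X_1X_2$ has mean zero under every allowed target, so it can serve as a control variate. Its correlation with $\gamma_0$ has opposite signs in the two targets, which prefer $c=\mp\rho\eta/(1+\eta^2+\rho)$.

Take $\eta=0.8$, $\rho=10$ and $\sigma^2=1$. Each target has $V^*\approx6.14$. By Theorem 1, any target-blind learner with finite risk on $\mathcal A$ has risk at least $11.64$ for one of the two.

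### 4.2 The size of the price

For density ratios in $[1/2,2]$, Theorem 3 gives the following worst-case variance inflation.

| $\rho$ | $0.1$ | $1$ | $10$ | $100$ |
|---|---|---|---|---|
| Ordinary ridge boosting | $1.2$ | $3$ | $21$ | $201$ |
| Shrunken ridge boosting, $K^*$ | $1.06$ | $1.28$ | $1.45$ | $1.55$ |
| Shrinkage factor, $t^*$ | $0.93$ | $0.58$ | $0.19$ | $0.03$ |

## 5 Conclusion

When the RKHS is dense, the nonparametric bound is the right benchmark and there is no price. When it is not dense, serving many targets with one predictor generally costs variance. We found the exact worst-case cost and showed that one scalar adjustment to ridge boosting attains it.

The results have several limitations.

- Shrinkage relies on the assumption $\alpha\in\mathcal H$. Ordinary ridge boosting stays consistent without that assumption, and the shrunken version generally does not.
- The worst cases have little outcome noise. Noise adds the same term to $V$ and $V^*$, which brings their ratio closer to one.
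- Theorems 1 and 2 and the variance inequality in Theorem 3 hold in any dimension, but we analyzed the estimator only for finitely many features.
- We treated missing means under covariate shift. For average treatment effects, restricting the propensity score does not change the bound (Hahn, 1998).

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Take a bounded, mean-zero $s(x,y)$ and $h\in\mathcal H$. Let $dP_n=(1+s/\sqrt n)\,dP$, and let $Q_n$ have density proportional to $\alpha+h/\sqrt n$ with respect to the covariate law of $P_n$. These pairs lie in the neighborhoods of Definition 2.

The source score is $s$. The target score $s_Q$ is $E[s\mid X]+h/\alpha$, centered under $Q$. The experiments are locally asymptotically normal with squared norm $Es^2+\rho^{-1}E_Qs_Q^2$. The derivative of the estimand is
$$E[\alpha(Y-\theta_\alpha)s]+E[h(\gamma_0-\theta_\alpha)].\tag{3}$$

We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For locally asymptotically normal experiments indexed by a linear space, and a real parameter with a continuous linear derivative, it bounds the local squared-error risk below by the squared norm of that derivative. Here the squared norm is the minimum of $E\psi_P^2+\rho E_Q\psi_Q^2$ over centered pairs $(\psi_P,\psi_Q)$ for which (3) equals
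$$E[\psi_Ps]+E_Q[\psi_Qs_Q]=E[(\psi_P+\alpha\psi_Q)s]+E[h\psi_Q]$$
for all $s$ and $h$. Put $f=\theta_\alpha+\psi_Q$. Matching the terms in $h$ gives $f\in\mathcal M$, and matching those in $s$ gives $\psi_P=\alpha(Y-f)$. Every $f\in\mathcal M$ arises in this way, so the minimum is $V^*(\alpha)$.

For $f\in\mathcal M$, we have
$$V(\alpha,f)=E[\alpha^2(Y-\gamma_0)^2]+E[\alpha^2(f-\gamma_0)^2+\rho\alpha(f-\theta_\alpha)^2].\tag{4}$$
This is continuous and strongly convex in $f$. Its minimizer over $\mathcal M$ is characterized by $\alpha^2(f-\gamma_0)+\rho\alpha(f-\theta_\alpha)\in\bar{\mathcal H}$. Since $\alpha\in\mathcal H$, this is (1). ∎

### A.2 Proof of Theorem 1

**A prior shared by all targets.** Choose an orthonormal basis $s_1,s_2,\dots$ of the mean-zero functions in $L^2(P)$, with each $s_j$ bounded. If the basis is finite, the indices below stop at its last element. Fix $k$ and set
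$$dP_v=\Big(1+n^{-1/2}\sum_{j\le k}v_js_j\Big)dP .$$
Draw the $v_j$ independently from the density $k^{-1}\cos^2(\pi v/(2k))$ on $[-k,k]$, whose Fisher information is $\pi^2/k^2$. Let $\mathbb E$ average over $v$, the source sample and the learner's randomization. This joint law does not involve $\alpha$.

For $\alpha\in\mathcal A_0$, let $Q_v$ be the target with ratio $\alpha/E_{P_v}\alpha$. With $\hat f$ held fixed, define
$$e=\frac{E_{P_v}[\alpha(\hat f-Y)]}{E_{P_v}\alpha}.$$
Conditioning on $v$ and $\hat f$ gives
$$\limsup_n\Big\{n\,\mathbb Ee^2+\frac nm\,\mathbb E\operatorname{Var}_{Q_v}(\hat f)\Big\}\le\mathcal R(\alpha).\tag{5}$$

Apply (5) to one fixed target and use $\alpha\ge a$. This bounds $\limsup_n\mathbb E\|\hat f\|_{L^2(P)}^2$ by a constant that does not depend on $k$. Hence $\mathbb E\hat f$ converges weakly to some $f_k$ along a subsequence, and the $f_k$ are bounded in $L^2(P)$. The subsequence does not depend on $\alpha$. All limits in $n$ below are taken along it.

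For each $\alpha\in\mathcal A_0$, (5) gives $\mathbb Ee^2\to0$, and so $E[\alpha(Y-f_k)]=0$. Since $\mathcal A_0$ spans $\mathcal H$, we have $f_k\in\mathcal M$.

**The source term.** Let $Z_j$ be the derivative in $v_j$ of the log joint density of $v$ and the source sample. Then $\mathbb EZZ^\top\to(1+\pi^2/k^2)I$. For a fixed sample,
$$\sqrt n\,\partial_je=\frac{E[s_j\alpha(\hat f-Y)]-e\,E[s_j\alpha]}{E_{P_v}\alpha}.$$
The prior density vanishes at the boundary, so integration by parts yields
$$\mathbb E[\sqrt n\,eZ_j]=-\mathbb E[\sqrt n\,\partial_je]\longrightarrow E[s_j\alpha(Y-f_k)].$$
Cauchy–Schwarz, applied to linear combinations of the $Z_j$, gives
$$\liminf_n n\,\mathbb Ee^2\ge\frac1{1+\pi^2/k^2}\sum_{j\le k}\big(E[s_j\alpha(Y-f_k)]\big)^2.$$

**The target term.** The ratio $dQ_v/dQ$ tends to $1$ uniformly. Variance is convex and weakly lower semicontinuous. Therefore $\liminf_n\mathbb E\operatorname{Var}_{Q_v}(\hat f)\ge\operatorname{Var}_Q(f_k)$.

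**Conclusion.** Let $f\in\mathcal M$ be a weak subsequential limit of the $f_k$. Insert both bounds in (5), keep the first $J$ terms of the sum, and let $k\to\infty$ along this subsequence. We obtain
$$\mathcal R(\alpha)\ge\sum_{j\le J}\big(E[s_j\alpha(Y-f)]\big)^2+\rho\operatorname{Var}_Q(f).$$
The function $\alpha(Y-f)$ has mean zero, so Parseval's identity completes the proof. ∎

### A.3 Proof of Theorem 2

By Theorem 1, an efficient learner yields one $f\in\mathcal M$ that satisfies (1) for every $\alpha\in\mathcal A$. Put $g=f-\gamma_0$ and $h=h_0-Eh_0$, and take $\alpha=1+\epsilon h$. The expression in (1) is a polynomial in $\epsilon$ that lies in $\bar{\mathcal H}$ for all small $\epsilon$. Its quadratic coefficient $h^2g$ therefore lies in $\bar{\mathcal H}$.

Since $g\perp\bar{\mathcal H}$, we get $E[h^2g^2]=0$, and so $g=0$. Condition (1) now says that $\alpha\gamma_0\in\bar{\mathcal H}$ for all $\alpha\in\mathcal A$. As $\mathcal A$ spans $\mathcal H$ and $\gamma_0$ is bounded, this is (2). The converse is immediate from (1).

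Condition (2) implies $\gamma_0\in\bar{\mathcal H}$, which gives the first consequence. For the second, multiplication by $\gamma_0$ is a linear operator on a space of dimension at most $d$. Let $\chi$ be its characteristic polynomial. The Cayley–Hamilton identity, applied to the constant function, gives $\chi(\gamma_0(X))=0$ almost surely. ∎

### A.4 Proof of Proposition 2

Take any sequence $(P_n,\alpha_n)$ in the neighborhoods of Definition 2, with $\Lambda$ fixed, and let $Q_n$ be the corresponding target. Write $\alpha_n=\eta_n^\top\phi$ and $\Sigma_n=E_{P_n}[\phi\phi^\top]$.

The squared Hellinger distance from the unperturbed law is $O(1/n)$ per source or target observation. The law of a pilot of size $o(n)$ thus changes by $o(1)$ in total variation. Hence $\hat f_{\rm init}$ still converges to $f_{\rm init}$.

Condition on the pilot. Let $\beta_n$ be the least squares coefficient of $Y-\hat f_{\rm init}$ on $\phi$ under $P_n$, and put $f_n=\hat f_{\rm init}+\phi^\top\beta_n$. Then $f_n$ is bounded and converges to $f=f_{\rm init}+\Pi(\gamma_0-f_{\rm init})$.

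On the remaining $n'\sim n$ source observations, let $\hat\Sigma$ and $\xi$ be the averages of $\phi\phi^\top$ and $\phi(Y-f_n)$. The summands of $\xi$ are bounded and centered. With $\lambda'=\lambda/n'$,
$$(\hat\Sigma+\lambda'I)(\hat\beta-\beta_n)=\xi-\lambda'\beta_n .$$
By Hoeffding's inequality, $\hat\Sigma\succeq\Sigma/2$ except with exponentially small probability. Also, $\|\hat\beta-\beta_n\|=O(n)$ always. It follows that $E\|\hat\beta-\beta_n\|^4=O(n^{-2})$. Next,
$$E_{P_n}[\alpha_n(\hat f-Y)]=\eta_n^\top\xi-\lambda'\eta_n^\top\beta_n+\eta_n^\top(\Sigma_n-\hat\Sigma-\lambda'I)(\hat\beta-\beta_n).$$
The last two terms have second moment $O(n^{-2})$. The first satisfies $nE(\eta_n^\top\xi)^2\to E[\alpha^2(Y-f)^2]$. Finally, $\hat f\to f$ in mean square, so the target sample contributes $(n/m)E\operatorname{Var}_{Q_n}(\hat f)\to\rho\operatorname{Var}_Q(f)$. ∎

### A.5 Proof of Theorem 3

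We reduce the upper bound to the nonnegativity of a quadratic form in two real variables. The zeros of that form then generate the matching lower bound.

#### A.5.1 Notation

For $z>0$ and real $\gamma,g,\mu$, put $w=z(1+z)$ and
$$\ell_z(\gamma,g)=z^2g^2+z(\gamma+g)^2,\qquad \ell_z^*(\gamma,\mu)=z\gamma^2-\frac{(\mu-z\gamma)^2}{w},\qquad r_z=wg+z\gamma-\mu .$$
Completing the square gives
$$\ell_z(\gamma,g)-2\mu g=\ell_z^*(\gamma,\mu)+r_z^2/w .\tag{6}$$
With $z=\alpha(X)/\rho$, the second term of (4) equals $\rho^2E\,\ell_z(\gamma_0-\theta_\alpha,f-\gamma_0)$.

Now fix constants $K>1$, $c>0$, $y>0$ and $t$. Set $g=y\mu-(1-t)\gamma$ and define the quadratic form
$$F_z(\gamma,\mu)=K\ell_z^*(\gamma,c\mu)-\ell_z(\gamma,g)+2\mu g .$$
We call $(K,c,y,t)$ a *certificate* if $F_z\ge0$ for all $z\in[z_1,z_2]$. Write
$$A=K-1,\quad B=Kc-1,\quad C=1-Kc^2,\quad T=1-(1-t)(1+z),\quad U=wy-1 .$$
Then $r_z=Tz\gamma+U\mu$. By (6), $wF_z$ is the quadratic form in $(z\gamma,\mu)$ with matrix
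$$M(z)=\begin{pmatrix}Az-T^2&B-TU\\B-TU&C-U^2\end{pmatrix}.$$

#### A.5.2 Two lemmas

**Lemma 1.** *A certificate implies $V(\alpha,f_t)\le KV^*(\alpha)$ for all $\alpha\in\mathcal A$.*

*Proof.* Take $z=\alpha/\rho$, $\gamma=\gamma_0-\theta_\alpha$ and $\mu=(1-t)\Pi\gamma/y\in\bar{\mathcal H}$. Because $\mathcal H$ contains the constants, $g=f_t-\gamma_0$, which is orthogonal to $\bar{\mathcal H}$. For any $g'\perp\bar{\mathcal H}$, the certificate and (6) give
$$E\ell_z(\gamma,g)=E[\ell_z(\gamma,g)-2\mu g]\le KE\ell^*_z(\gamma,c\mu)\le KE[\ell_z(\gamma,g')-2c\mu g']=KE\ell_z(\gamma,g').$$
The claim follows from (4) and $K>1$. ∎

Given a certificate, a *tight block* is a triple $(\gamma,\mu,q)$ with the following properties. The numbers $\gamma$ and $\mu$ are nonzero, $q$ is a distribution on $\{z_1,z_2\}$, $F_z(\gamma,\mu)=0$ on the support of $q$, and $E_qr_z=0$.

**Lemma 2.** *Suppose that finitely many tight blocks and probability weights $p_j>0$ satisfy $\sum_jp_j\mu_jg_j=0$. Then part 2 of Theorem 3 holds with $K$ in place of $K^*$.*

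*Proof.* Define
$$v_{\rm blind}=\sum_jp_j\min_G\{E_{q_j}\ell_z(\gamma_j,G)-2\mu_jG\},\qquad v_{\rm aware}=\max_{h\in\mathbb R}\sum_jp_jE_{q_j}\ell^*_z(\gamma_j,h\mu_j).$$
Taking $h=0$ shows that $v_{\rm aware}>0$. Since $E_{q_j}r_z=0$, the $j$th minimum is attained at $G=g_j$.

A nonnegative quadratic form has zero gradient wherever it vanishes. On a tight block, $\partial_\mu F_z=0$ reads
$$Kc\,\frac{c\mu-z\gamma}{w}=g-yr_z .$$
Average over $q_j$, multiply by $p_j\mu_j$, and sum. The right side becomes zero, so the concave function defining $v_{\rm aware}$ is stationary at $h=c$. As $F_z=0$ on each block, $v_{\rm blind}=Kv_{\rm aware}$.

Both quantities are continuous in the $q_j$. We may therefore perturb the $q_j$ to be rational with a common denominator $N$, while keeping $v_{\rm blind}>K'v_{\rm aware}$.

*The source.* With probability $1-\eta$, let $X$ be a fixed point $x_0$ and let $Y=0$. Otherwise let $X=(j,i,\epsilon)$ and $Y=\epsilon\gamma_j$. Here $j$ has law $p$, $i$ is uniform on $\{0,\dots,N-1\}$, and $\epsilon$ is a uniform sign, all independent. Let $\mathcal H$ be spanned by the indicator of $x_0$, the indicators of the cells $(j,i)$, and the function $\epsilon\mu_j$, which is set to zero at $x_0$.

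*The targets.* For $k=0,\dots,N-1$, let $\alpha_k=b$ on the cells with $(i+k)\bmod N<Nq_j(z_2)$, and let $\alpha_k=a$ on the other cells. Choose $\alpha_k(x_0)$ so that $E\alpha_k=1$. For small $\eta$, every $\alpha_k$ lies in $\mathcal A$. Each has $\theta_{\alpha_k}=0$.

*One predictor for all targets.* Take any $f\in\mathcal M$, and write $f-\gamma_0=\epsilon G$ away from $x_0$. Multiaccuracy gives $E[\mu_jG;\,X\ne x_0]=0$. For uniform $k$, the value of $\alpha_k/\rho$ on any cell $(j,i)$ has law $q_j$. Hence, by (4),
$$\frac1N\sum_kV(\alpha_k,f)\ge\rho^2\eta\,v_{\rm blind}.$$

*A predictor for each target.* Let $h$ be the maximizer in $v_{\rm aware}$. For target $k$, take $G=(h\mu_j-z\gamma_j)/w$ with $z=\alpha_k/\rho$, and make no correction at $x_0$. Then $\epsilon G$ is orthogonal to the indicators by symmetry, and to $\epsilon\mu_j$ by the optimality of $h$. Thus (4) and (6) give $V^*(\alpha_k)\le\rho^2\eta\,v_{\rm aware}$.

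If a learner has infinite risk somewhere on $\mathcal A$, there is nothing to prove. Otherwise, Theorem 1 and the last two bounds give the claim. ∎

It remains to give, in each regime, a certificate with $K=K^*$ and $t=t^*$, together with blocks for Lemma 2.

#### A.5.3 Regime I

The definitions give
$$D-z_1=u_2\delta,\quad z_2-D=u_1\delta,\quad \delta^2=2D-S,\quad D^2-2(1+S)D+S(1+S)=z_1z_2 .\tag{7}$$
Consequently $\Gamma:=z_1z_2+S\delta^2=D^2-\delta^2$. Take
$$K=K^*=\frac{D^2}\Gamma,\qquad c=\frac{z_1z_2}{D^2},\qquad t=t^*,\qquad y=\frac{1-t}D .$$
Then $A=\delta^2/\Gamma$ and $B=-SA$. At $(\gamma,\mu)=(1,D)$, we have $g=0$ and $r_z=z-D$. In the basis $(1,0),(z,D)$, the form $M(z)$ has entries
$$m_{11}=Az-T^2,\qquad m_{12}=A(z^2-SD)-T\cdot(z-D),\qquad m_{22}=Az^2(1+z)-K\Big(z-\frac{z_1z_2}D\Big)^2 .$$

**The entry $m_{22}$.** By (7), this cubic vanishes at $z_1$ and $z_2$. Its constant term shows that the third root is $z_3=z_1z_2/\delta^2$. The regime condition says that $D\le z_1\sqrt{1+1/S}$. Therefore
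$$\delta\le D-z_1\le z_1/\sqrt S\le\sqrt{z_1},$$
and $z_3\ge z_2$. It follows that $m_{22}>0$ on $(z_1,z_2)$ and that $m_{22}'(z_1)>0$.

**The entry $m_{12}$.** At $z_1$,
$$T=1-\frac{u_1z_1z_2}{u_2\Gamma}=\frac{\delta(SD-z_1^2)}{u_2\Gamma}.$$
Since $z_1-D=-u_2\delta$, we get $m_{12}(z_1)=0$. Exchanging the two indices gives $m_{12}(z_2)=0$.

**The entry $m_{11}$.** Use $u_2^2\Gamma=z_2D^2+2z_1D-z_1^2$, and then the last identity in (7). This gives
$$m_{11}(z_1)=\frac{\delta^2}{u_2^2\Gamma^2}\big[z_1u_2^2\Gamma-(SD-z_1^2)^2\big]=\frac{\delta^2z_2}{u_2^2\Gamma^2}\big[z_1^2(1+S)-SD^2\big],$$
which is nonnegative in regime I.

**The determinant.** We have
$$\det M=ACz-B^2-CT^2+2BTU-AzU^2 .$$
This polynomial in $z$ has leading terms $-Ay^2(z^5+2z^4)$. At $z=-1$ it equals $(1+A)(1-C)-(1+B)^2=0$. It also vanishes at $z_1$ and $z_2$, because $D^2\det M=m_{11}m_{22}-m_{12}^2$. Hence
$$\det M=Ay^2(1+z)(z-z_1)(z_2-z)\,\psi(z),\qquad \psi(z)=z^2+(1+S)z+\text{const}.$$
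The derivative of $D^2\det M$ at $z_1$ is $m_{11}(z_1)m_{22}'(z_1)\ge0$, so $\psi(z_1)\ge0$. Since $\psi$ is increasing for $z>0$, the determinant is positive on $(z_1,z_2)$.

Together with $m_{22}>0$, this makes $M$ positive definite on $(z_1,z_2)$. By continuity, we have a certificate.

Finally, let $q$ be the distribution on $\{z_1,z_2\}$ with mean $D$. The single block $(1,D,q)$ is tight and has $g=0$, so Lemma 2 applies.

#### A.5.4 Regime II

Put $w_1=z_1(1+z_1)$ and $\kappa=W^2-2z_1W-z_1=(W-z_1)^2-w_1$. We have $\kappa>0$, because $W^2>2(z_1^2+w_1)\ge(z_1+\sqrt{w_1})^2$. Define
$$\nu=\frac{2(1+z_1)}\kappa,\qquad \tau=\frac1{1+\nu W},\qquad \beta=\frac1{1+\nu z_1},$$
and take
$$K=1+\frac{\tau^2}{z_1},\qquad c=\frac{1-\tau\beta}K,\qquad 1-t=\frac{2W\tau}\kappa,\qquad y=\frac{2\beta}\kappa .$$
At $z_1$, we have $T=\tau$ and $U=-\beta$. These choices give $t=t^*$ and $K=K^*$.

Clearly $A=\tau^2/z_1$ and $B=-\tau\beta$. Expanding in $\nu$ gives
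$$\beta^{-2}+2z_1\tau^{-1}\beta^{-1}-z_1\tau^{-2}=1+z_1+\nu z_1\{2(1+z_1)-\nu\kappa\}=1+z_1 .$$
This rearranges to $(1-\tau\beta)^2=K(1-\beta^2)$, so $C=\beta^2$.

**Nonnegativity.** Write $\Delta=z-z_1$, $L=1+z+z_1$, $\xi=\tau z\gamma$ and $\zeta=\beta\mu$. Then $T=\tau(1-2W\Delta/\kappa)$ and $U=-\beta(1-2L\Delta/\kappa)$. Therefore
$$wF_z=(\xi-\zeta)^2+\frac{\Delta}{z_1}\xi^2-r_z^2,\qquad r_z=\Big(1-\frac{2L\Delta}\kappa\Big)(\xi-\zeta)+\frac{2\Delta(L-W)}\kappa\,\xi .$$
In particular, $F_{z_1}$ is identically zero. For $z>z_1$, Cauchy–Schwarz shows that $F_z\ge0$ if and only if
$$\Big(1-\frac{2L\Delta}\kappa\Big)^2+\frac{4z_1\Delta(L-W)^2}{\kappa^2}\le1 .$$
This is equivalent to $\Delta L^2+z_1(L-W)^2\le\kappa L$, and hence to $L(zL+z_1)\le W^2(L-z_1)$. Now $zL+z_1=(z+z_1)(1+z)$ and $L-z_1=1+z$. The condition becomes
$$(z+z_1)(1+z+z_1)\le W^2 .$$
It holds on $[z_1,z_2]$, with equality at $z_2$. We therefore have a certificate.

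**A tight block with $\mu g>0$.** At $z=z_2$, we have $L=1+S>W$ and $W^2=SL$. Equality in Cauchy–Schwarz holds at
$$\xi=2z_1(L-W),\qquad \zeta=\xi-\kappa+2L\Delta=(z_2-z_1)L+z_1 .$$
The corresponding $\gamma$ and $\mu$ are positive, and $r_{z_2}=\kappa>0$. Also, $g=(2/\kappa)(\beta\mu-W\tau\gamma)$. Expansion gives
$$z_2(\beta\mu-W\tau\gamma)=L(S^2+z_1^2)-Sz_1z_2-2z_1WL=S\,\chi(z_1W/S),$$
where $\chi(x)=x^2-2Lx+SL-z_1z_2$.

By (7), and since $D<L$, the smaller root of $\chi$ is $D$. In regime II we have $z_1W/S<D$, so $g>0$. Since $z_1<W$, it follows that $r_{z_1}=\tau z_1\gamma-\beta\mu<0$. Some distribution $q$ therefore has $E_qr_z=0$, and $(\gamma,\mu,q)$ is tight.

**A tight block with $\mu g<0$.** Take $(\gamma,\mu)=(\beta,\tau z_1)$, and let $q$ be the point mass at $z_1$. Then $r_{z_1}=0$ and $g=2\beta\tau(z_1-W)/\kappa<0$.

The two blocks can be weighted so that $\sum_jp_j\mu_jg_j=0$. Lemmas 1 and 2 now prove parts 1 and 2 in both regimes.

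#### A.5.5 Ordinary ridge boosting

For every $g'$, (6) gives
$$\ell_z(\gamma,g')\ge\ell_z^*(\gamma,0)=\frac z{1+z}\,\ell_z(\gamma,0).$$
By (4), $V(\alpha,\gamma_0)\le(1+1/z_1)V^*(\alpha)=(1+\rho/a)V^*(\alpha)$.

For equality, use the source and target constructed in Lemma 2, with a single cell on which $\gamma=1$, $\mu=0$ and $\alpha=a$. The predictor $z_1\gamma_0/(1+z_1)$ is multiaccurate, and it attains the displayed bound at every point. This proves part 3. ∎
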